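# Singular Continuous Distributions and the Differentiability of Integral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(w)=\int\phi(w)\,d\mu$ be defined on $L^2$ over a finite measure space. We determine the points $u$ at which differentiability of $f$ always forces differentiability of $\phi$ at almost every value of $u$, and those at which epi and Mosco differentiability always agree. This is done for first derivatives when $\phi$ is Lipschitz, and for bounded quadratic second derivatives when $\phi$ is convex of at most quadratic growth. In each case the condition is that the distribution of $u$ have no singular continuous part. At every other point, $f$ and its conjugate can have Hessians which are not mutually inverse. For strongly convex functions with Lipschitz gradient on an infinite-dimensional separable Hilbert space, we find all pairs of Hessians that occur.

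**Mathematics Subject Classification (2020).** 49J52, 46G05, 28A15.

**Key words:** Integral functional, second-order differentiability, Mosco convergence, singular measure, Kantorovich inequality.

## 1. Introduction

Throughout, $(\Omega,\mathcal A,\mu)$ is a finite measure space and $L^2=L^2_{\mathbb R^d}(\Omega,\mathcal A,\mu)$. We study the functional

$$f(w)=\int_\Omega\phi(w(x))\,\mu(dx),\qquad w\in L^2. \tag{1.1}$$

In the first-order theory $\phi:\mathbb R^d\to\mathbb R$ is Lipschitz. In the second-order theory it is convex and satisfies

$$|\phi(\xi)|\le C(1+|\xi|^2), \tag{1.2}$$

and second derivatives, in whatever sense, are required to be bounded quadratic forms.

Noll [17] compares the derivatives of integral functionals obtained from pointwise, epi, Mosco and Attouch–Wets convergence of difference quotients. The rules for computing them start from a derivative of the integrand at $u(x)$, for almost every $x$, and produce a derivative of $f$ at $u$; see also [3, 4, 9, 13, 14]. We ask about the opposite direction. *At which points $u$ must a derivative of $f$ come from a derivative of $\phi$?*

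The answer depends only on the distribution $\nu=\mu\circ u^{-1}$, and it is the same at both orders and in every dimension $d$: the singular continuous part of $\nu$ has to vanish. This condition is also necessary and sufficient for epi and Mosco differentiability at $u$ to agree for all integrands of the class considered (Theorems 4.1 and 5.3). It fails at quite ordinary points, for instance at every nonconstant absolutely continuous curve $u:[0,1]\to\mathbb R^d$ with $d\ge2$.

This bears on [17, Corollary 5.2]. That corollary asserts that, for convex integral functionals on $L^2$, second-order epi and Mosco differentiability agree and imply twice differentiability of the integrand almost everywhere. The paper closes by asking whether the result extends to more general convex functions. It does not, and in fact the corollary itself needs a hypothesis. Its proof invokes [17, Theorem 5.1], in which twice differentiability of the integrand is assumed. Theorem 5.3 below identifies the points at which this assumption is superfluous for (1.1).

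The failure can be seen without graphical convergence. In finite dimensions the Hessians of a convex function and of its conjugate are mutually inverse (see Crouzeix [5]). In our examples both $A=\nabla^2f(u)$ and $B=\nabla^2f^*(\nabla f(u))$ exist, but $B\ne A^{-1}$. For $\lambda$-strongly convex functions with $\Lambda$-Lipschitz gradient on a Hilbert space, we show that what remains of the inversion formula is

$$A^{-1}\le B\le\frac{\lambda+\Lambda-A}{\lambda\Lambda}. \tag{1.3}$$

On an infinite-dimensional separable space, every pair with $\lambda\le A\le\Lambda$ and (1.3) occurs (Theorem 6.2). For the functionals (1.1) with $d=1$, the same inequalities describe exactly what can happen on the singular continuous part of $\nu$ (Theorem 6.3).

The closest earlier results on the side of the integrand are those of Alberti and Marchese [2] and De Philippis and Rindler [7]. Together they give, for each singular measure, a Lipschitz function which is differentiable almost nowhere. Marchese and Schioppa [15] prescribe blow-ups of such functions along sequences of scales. Our problem requires control of all scales, because the integrated quotients must converge while the quotients of the integrand diverge. At second order we also need the integrand to be convex.

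The structure theorem of [7] is our one deep tool. Its use in Lemma 3.3 is a second-order counterpart of the non-closability results in [1, 8]. The gap between $A$ and $B^{-1}$ is the gap between arithmetic and harmonic means familiar from homogenization [6]. Here the oscillations are produced by blowing up one fixed integrand.

## 2. Notions of Differentiability

Let $f$ be a continuous function on a real Hilbert space $H$. As in [17], put

$$\delta_{f,u,t}(h)=\frac{f(u+th)-f(u)}t,\qquad 
\Delta_{f,u,v,t}(h)=\frac{f(u+th)-f(u)-t\langle v,h\rangle}{t^2}.$$

We omit $v$ when $v=\nabla f(u)$, and write $\Delta_t$ when no confusion is possible. Our limits are linear at first order and quadratic at second order, so it suffices to let $t\downarrow0$.

A sequence $(g_n)$ *epi converges* to $g$ if, for every $h\in H$:

- $(\alpha)$ $g_n(h_n)\to g(h)$ for some sequence $h_n\to h$;
- $(\beta)$ $\liminf g_{n_k}(h_k)\ge g(h)$ for every subsequence and every $h_k\to h$.

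It *Mosco converges* if $(\beta)$ also holds for weakly convergent sequences. We call this condition $(\tilde\beta)$. Convergence as $t\downarrow0$ means convergence along every sequence.

For a bounded symmetric operator $A$, let $q_A(h)=\frac12\langle Ah,h\rangle$.

DEFINITION 2.1. A continuous convex function $f$ is *twice differentiable* at $u$, with Hessian $A$, if $\Delta_{f,u,v,t}\to q_A$ uniformly on compact sets for some $v\in\partial f(u)$. It is *twice epi differentiable*, resp. *twice Mosco differentiable*, if the convergence to some $q_A$ holds in the epi, resp. Mosco, sense. □

The first notion is the relation $u\in D_f^2$ of [17]. We fix once and for all

$$0<\lambda<\Lambda,\qquad \kappa=\tfrac12(\Lambda+\lambda),\qquad \rho=\tfrac12(\Lambda-\lambda).$$

Let $\mathcal C(\lambda,\Lambda)$ be the class of continuous functions $f$ for which $f-\frac\lambda2\|\cdot\|^2$ and $\frac\Lambda2\|\cdot\|^2-f$ are convex. Equivalently, $f$ is differentiable and $\nabla f-\kappa\,\mathrm{id}$ is $\rho$-Lipschitz. If $\phi$ belongs to this class, so does the functional (1.1).

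For $f\in\mathcal C(\lambda,\Lambda)$ and $v=\nabla f(u)$, we have $f^*\in\mathcal C(1/\Lambda,1/\lambda)$ and $(\Delta_{f,u,t})^*=\Delta_{f^*,v,t}$. Both families of quotients are equi-Lipschitz on bounded sets. For them, pointwise convergence, uniform convergence on compact sets and epi convergence therefore coincide.

LEMMA 2.2. *Let $f\in\mathcal C(\lambda,\Lambda)$. Suppose $f$ and $f^*$ are twice differentiable at $u$ and $\nabla f(u)$, with Hessians $A$ and $B$. Then $\lambda\le A\le\Lambda$ and $B\ge A^{-1}$. Moreover, $B=A^{-1}$ if and only if $f$ is twice Mosco differentiable at $u$.*

*Proof.* The bounds on $A$ are clear. Fenchel's inequality for $\Delta_t$ gives in the limit $q_B\ge q_A^*=q_{A^{-1}}$. Conjugation preserves Mosco convergence of proper closed convex functions on a reflexive space [16], so Mosco convergence of $\Delta_t$ implies $q_B=q_A^*$. Conversely, if $B=A^{-1}$ and $h_t\to h$ weakly, then

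$$\Delta_t(h_t)\ge\langle Ah,h_t\rangle-\Delta_t^*(Ah)\to q_A(h).$$

This is $(\tilde\beta)$. □

Whenever we deal with (1.1), $u\in L^2$ is fixed and $\nu=\mu\circ u^{-1}$. We choose a Lebesgue null Borel set $S\subset\mathbb R^d$, containing no atom of $\nu$, such that $\nu|_S$ is the singular continuous part of $\nu$. Off $S$ and the atoms, $\nu$ is absolutely continuous.

For bounded Borel functions on $\mathbb R^d$, the notation $F_t\rightharpoonup F$ means that $F_t\circ u\to F\circ u$ weak star in $L^\infty(\mu)$. The space $\mathbb S^d$ of symmetric matrices carries the operator norm $|\cdot|$.

## 3. Integrands with a Moving Hessian

We construct integrands which look quadratic at every small scale, with a matrix that depends on the scale.

DEFINITION 3.1. Let $\psi:\mathbb R^d\to\mathbb R$ have Lipschitz gradient. A uniformly bounded family of Borel maps $M_t:\mathbb R^d\to\mathbb S^d$ is a *moving Hessian* of $\psi$ if, for $\nu$-almost every $y$,

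$$\frac{\nabla\psi(y+t\xi)-\nabla\psi(y)}t-M_t(y)\xi\to0\qquad(t\downarrow0) \tag{3.1}$$

uniformly for $\xi$ in bounded sets. □

Integrating (3.1) along rays gives, in the same sense,

$$\Delta_{\psi,y,t}(\xi)-\tfrac12\langle M_t(y)\xi,\xi\rangle\to0. \tag{3.2}$$

A moving Hessian may be altered by any bounded family which tends to zero $\nu$-almost everywhere.

LEMMA 3.2. *Let $\Psi_j\in C^2(\mathbb R^d)$, $j\ge0$, have uniformly bounded Hessians, with $\|\nabla^2\Psi_{j+1}-\nabla^2\Psi_j\|_\infty\to0$. Let $t_j$ decrease strictly to $0$, and suppose*

$$\begin{gathered}
|\nabla^2\Psi_j(y)-\nabla^2\Psi_j(z)|\le2^{-j}\quad\text{for }|y-z|\le jt_j,\\
\|\nabla\Psi_{j+1}-\nabla\Psi_j\|_\infty\le2^{-j}t_j .
\end{gathered} \tag{3.3}$$

*Then $\nabla\Psi_j$ converges uniformly to the Lipschitz gradient of a function $\psi$. A moving Hessian of $\psi$ is given by $M_t=\nabla^2\Psi_j$ for $t_{j+1}<t\le t_j$.*

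*Proof.* Uniform convergence is immediate. Let $t_{j+1}<t\le t_j$ and $|\xi|\le j$. Split $\nabla\psi$ into $\nabla\Psi_j$, the next increment, and the remaining increments. The expression in (3.1) then has norm at most

$$2^{-j}|\xi|+\|\nabla^2\Psi_{j+1}-\nabla^2\Psi_j\|_\infty|\xi|+\frac2t\sum_{i>j}2^{-i}t_i.$$

The last term is at most $2^{1-j}$. □

In an inductive construction, (3.3) can be arranged provided that each $\nabla^2\Psi_j$ is uniformly continuous and that, once $\Psi_j$ is chosen, the gradient of the next increment can be made arbitrarily small. We thus need small functions whose Hessians are bounded, but not small on the set carrying $\nu$.

Call a Borel map $P:\mathbb R^d\to\mathbb S^d$ with $|P|\le1$ *admissible* if there are $\psi_n\in C_c^\infty(\mathbb R^d)$ with

$$\|\nabla^2\psi_n\|_\infty\le1,\qquad\|\psi_n\|_{C^1}\to0,\qquad\nabla^2\psi_n\to P\ \text{ in }L^1(\nu).$$

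This property can be localized. Let $U$ be open, let $\eta,\varepsilon>0$, and let $\theta$ be a Borel function with $|\theta|\le\eta$. Then there is $\psi\in C_c^\infty(U)$ with

$$\|\nabla^2\psi\|_\infty\le2\eta,\qquad\|\psi\|_{C^1}<\varepsilon,\qquad\|\nabla^2\psi-\theta1_UP\|_{L^1(\nu)}<\varepsilon. \tag{3.4}$$

Indeed, choose $\zeta\in C_c^\infty(U)$ with $|\zeta|\le\eta$, close to $\theta1_U$ in $L^1(\nu)$. Since $\nabla^2(\zeta\psi_n)-\zeta\nabla^2\psi_n\to0$ uniformly, $\psi=\zeta\psi_n$ will do for large $n$.

To find admissible maps we use the following result of De Philippis and Rindler [7, Theorem 1.1].

*Let $\Theta$ be a finite vector-valued Radon measure on $\mathbb R^d$ satisfying $\sum_{|\alpha|\le k}A_\alpha\partial^\alpha\Theta=0$, with constant matrices $A_\alpha$. Then, almost everywhere with respect to the singular part of $|\Theta|$,*

$$\frac{d\Theta}{d|\Theta|}\in\bigcup_{|\xi|=1}\ker\sum_{|\alpha|=k}A_\alpha\xi^\alpha. \tag{3.5}$$

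LEMMA 3.3. *Let $K$ be a compact Lebesgue null set with $\nu(K)>0$. There is an admissible $P$ which vanishes off $K$ and satisfies $\nu\{P\ne0\}>0$.*

*Proof.* Put $\sigma=\nu|_K$, $c=\sigma(K)/2$ and $L\psi=\int\operatorname{tr}\nabla^2\psi\,d\sigma$. We claim that there is no $n$ for which

$$L\psi\le c\|\nabla^2\psi\|_\infty+n\|\psi\|_{C^1}\qquad\text{for all }\psi\in C_c^\infty. \tag{3.6}$$

Suppose (3.6) holds. The Hahn–Banach and Riesz theorems give finite measures $N,m_1,m_0$, with values in $\mathbb S^d,\mathbb R^d,\mathbb R$, such that

$$L\psi=\int\langle\nabla^2\psi,dN\rangle+\int\langle\nabla\psi,dm_1\rangle+\int\psi\,dm_0.$$

The total variation of $N$ is at most $c$ in the trace norm, hence also in the operator norm. The measure $\Theta=(\Theta_2,\Theta_1,\Theta_0)=(I\sigma-N,m_1,m_0)$ satisfies

$$\operatorname{div}\operatorname{div}\Theta_2+\operatorname{div}\Theta_1-\Theta_0=0.$$

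For this equation, the set in (3.5) consists of the triples whose first entry $Z$ satisfies $\langle Z\xi,\xi\rangle=0$ for some unit vector $\xi$.

Let $Y$ be the density of the part of $N$ which is absolutely continuous with respect to $\sigma$. Since $\int|Y|\,d\sigma<\sigma(K)$, we have $|Y|<1$ on a Borel set $E\subset K$ with $\sigma(E)>0$. Removing a $\sigma$-null set, we may assume $\Theta|_E\ll\sigma$. On $E$ the measure $|\Theta|$ is nonzero and singular, and the first entry of $d\Theta/d|\Theta|$ is a positive multiple of the positive definite matrix $I-Y$. This contradicts (3.5) and proves the claim.

Consequently there are $\psi_n\in C_c^\infty$ with $\|\nabla^2\psi_n\|_\infty=1$ and $L\psi_n>c+n\|\psi_n\|_{C^1}$. As $L\psi_n$ is bounded, $\|\psi_n\|_{C^1}\to0$. By weak compactness and Mazur's lemma, we may replace the $\psi_n$ by convex combinations of tails so that $\nabla^2\psi_n\to P_0$ in $L^2(\sigma)$. Then $\int\operatorname{tr}P_0\,d\sigma\ge c$.

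Set $P_0=0$ off $K$. Take $\zeta_k\in C_c^\infty$ with $0\le\zeta_k\le1$, $\zeta_k=1$ on $K$, and $\zeta_k\to1_K$ pointwise. If $n_k$ grows fast enough, the functions $\frac12\zeta_k\psi_{n_k}$ show that $P=P_0/2$ is admissible. □

PROPOSITION 3.4. *Suppose $\nu(S)>0$. Let $\theta_s:\mathbb R^d\to[-1,1]$, $s\ge0$, be Borel functions with $\theta_0=0$, depending continuously on $s$ in the supremum norm. Then some $\phi\in\mathcal C(\lambda,\Lambda)$ has a moving Hessian of the form*

$$M_t=R+\sum_k1_{G_k}\theta_{s_k(t)}P. \tag{3.7}$$

*Here the $G_k$ are countably many disjoint Borel subsets of $S$ covering $\nu$-almost all of it, and each $s_k(t)$ is continuous and tends to $\infty$ as $t\downarrow0$. The Borel maps $R,P$ satisfy $\{P\ne0\}=\bigcup G_k$ and $\lambda\le R+rP\le\Lambda$ for $|r|\le1$.*

*Proof.* (a) Let $P$ be admissible and vanish off $S$, and let $0<\varepsilon<\nu\{P\ne0\}$. Choose $0=r_0<r_1<\dots\to\infty$ so that the oscillation of $s\mapsto\theta_s$ on $[r_{j-1},r_j]$ is at most $\eta_j$, where $0<\eta_j\le\frac12$ and $\eta_j\to0$.

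Start with $\Psi_0=0$. Given $\Psi_{j-1}$, put $U_j=\{|\nabla^2\Psi_{j-1}|<2\}$. By (3.4), choose $\psi_j\in C_c^\infty(U_j)$ with $\|\nabla^2\psi_j\|_\infty\le2\eta_j$ and

$$\nabla^2\psi_j=(\theta_{r_j}-\theta_{r_{j-1}})1_{U_j}P+e_j,\qquad\|e_j\|_{L^1(\nu)}\le2^{-j}\varepsilon,$$

and with gradient small enough for (3.3). Set $\Psi_j=\Psi_{j-1}+\psi_j$.

Nothing changes off $U_j$. Hence $U_{j+1}\subset U_j$ and $|\nabla^2\Psi_j|\le3$ everywhere. On $U_j$ we have

$$\nabla^2\Psi_j=\theta_{r_j}P+\sum_{i\le j}e_i. \tag{3.8}$$

By induction, every point with $\sum_i|e_i|<1$ belongs to $U=\bigcap U_j$. Thus $\nu(\mathbb R^d\setminus U)\le\varepsilon$, and $G=U\cap\{P\ne0\}$ has positive measure.

At a point outside $U$, the sequence $\nabla^2\Psi_j$ is eventually constant. Together with (3.8), this shows that $\nabla^2\Psi_j-\theta_{r_j}1_GP$ converges $\nu$-almost everywhere to a Borel map $R$ with $|R|\le4$. Let $s(t)$ be continuous and monotone with $s(t_j)=r_j$. Lemma 3.2 gives a function $\psi$ with $3$-Lipschitz gradient and moving Hessian $R+\theta_{s(t)}1_GP$. Subtracting an affine function, we assume $\psi(0)=0$ and $\nabla\psi(0)=0$.

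(b) Take a maximal disjoint family of sets $G$ obtainable from (a). It is countable, say $(G_k)_{k\ge1}$. By Lemma 3.3 and inner regularity it covers almost all of $S$. Let $\psi^{(k)},R_k,P_k,s_k$ be the corresponding data, and put

$$\phi=\frac\kappa2|\cdot|^2+\frac\rho5\sum_k2^{-k}\psi^{(k)},$$

$$R=\kappa I+\frac\rho5\sum_k2^{-k}R_k,\qquad P=\frac\rho5\sum_k2^{-k}1_{G_k}P_k.$$

The bounds in (a) allow us to sum (3.1) term by term, and they give all the stated inequalities. □

When $\nu(S)>0$, the measure $\nu|_S$ has no atoms. We may therefore fix a Borel map $T:\mathbb R^d\to[0,1]$ which carries it to a multiple of Lebesgue measure on $[0,1]$.

LEMMA 3.5. *Let $F(y,r)$ be bounded, Borel in $y$, and continuous and $2\pi$-periodic in $r$. Then*

$$1_SF(\cdot,sT(\cdot))\rightharpoonup\frac{1_S}{2\pi}\int_0^{2\pi}F(\cdot,r)\,dr\qquad(s\to\infty).$$

*Proof.* First let $F(y,r)=c(y)e^{inr}$. For $w\in L^1(\mu)$, the image of $w\,c(u)1_S(u)\,\mu$ under $T\circ u$ is absolutely continuous, so the Riemann–Lebesgue lemma applies. In general, the Fejér means $F_n$ of $F$ satisfy $\sup_r|F_n(y,r)-F(y,r)|\to0$ boundedly, for each $y$. Dominated convergence completes the proof. □

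COROLLARY 3.6. *Suppose $\nu(S)>0$. There are $\phi_1,\phi_2\in\mathcal C(\lambda,\Lambda)$, each with its own moving Hessian (3.7), such that:*

(a) *For $\phi_1$, we have $M_t\rightharpoonup R$, $(M_t-R)^2\rightharpoonup\frac12P^2$ and $M_t^{-1}\rightharpoonup Q$, where $Q\ne R^{-1}$ almost everywhere on $S$.*

(b) *For $\phi_2$, we have $M_t\to R$ in $\nu$-measure.*

*Moreover, in both cases $R(y)$ and $R(y)+P(y)$ are cluster values of $M_t(y)$, for $\nu$-almost every $y\in S$.*

*Proof.* For (a), take $\theta_s=\sin(sT)$ and apply Lemma 3.5 on each $G_k$. With $X=R^{-1/2}PR^{-1/2}$ we have $|X|<1$, and

$$Q=\frac1{2\pi}\int_0^{2\pi}(R+P\sin r)^{-1}dr=R^{-1/2}(I-X^2)^{-1/2}R^{-1/2}.$$

This differs from $R^{-1}$ wherever $P\ne0$.

For (b), take $\theta_s=\min(s,1)\,|\sin(s+T)|^{1+s}$. Then

$$\int_S\theta_s\,d\nu\le\nu(S)\int_0^\pi(\sin r)^{1+s}\,dr\to0.$$

In both cases, if $T(y)\ne0$, then $\theta_s(y)$ takes each of the values $0$ and $1$ for arbitrarily large $s$. This gives the last assertion. □

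## 4. First-Order Theory

If $\phi$ is Lipschitz, so is $f$. By [17, Propositions 3.1–3.3] and reflexivity, epi convergence of $\delta_{f,u,t}$ to a continuous linear form is then Gâteaux differentiability, while Mosco and Attouch–Wets convergence to such a form are both Fréchet differentiability. We use the classical terms.

THEOREM 4.1. *For $u\in L^2$ and the functionals (1.1), the following are equivalent:*

(1) *The distribution of $u$ has no singular continuous part.*

(2) *For every Lipschitz $\phi$, Gâteaux differentiability of $f$ at $u$ implies Fréchet differentiability at $u$.*

(3) *For every Lipschitz $\phi$, Gâteaux differentiability of $f$ at $u$ implies that $\phi$ is differentiable at $u(x)$ for almost every $x$.*

(4) *Statement (3) holds with Fréchet in place of Gâteaux.*

*Proof.* Assume (1), and let $f$ be Gâteaux differentiable at $u$. If $y$ is an atom of $\nu$ and $E=u^{-1}(y)$, then $\delta_{f,u,t}(\xi1_E)=\mu(E)\delta_{\phi,y,t}(\xi)$. So $\phi$ is Gâteaux differentiable at $y$, and hence differentiable there, being Lipschitz. Rademacher's theorem takes care of the absolutely continuous part. This proves (3), which trivially implies (4).

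For a bounded Borel map $g:\mathbb R^d\to\mathbb R^d$, put

$$\omega_{t,r}(y)=\sup_{|\xi|\le r}|\delta_{\phi,y,t}(\xi)-\langle g(y),\xi\rangle|.$$

Splitting $\Omega$ according to whether $|h|\le r$, we get

$$\sup_{\|h\|\le1}|\delta_{f,u,t}(h)-\langle g\circ u,h\rangle|\le\int\omega_{t,r}\,d\nu+\frac{\operatorname{Lip}\phi+\|g\|_\infty}r. \tag{4.1}$$

Thus $f$ is Fréchet differentiable at $u$ whenever $\omega_{t,r}\to0$ in measure for each $r$. Taking $g=\nabla\phi$ shows that (3) implies (2).

Now suppose (1) fails, and take $\phi_i$ from Corollary 3.6. By Fubini's theorem there is $e\in\mathbb R^d$ with $Pe\ne0$ almost everywhere on $S$. The function $\phi=\langle\nabla\phi_i,e\rangle$ is Lipschitz. By (3.1), for almost every $y$,

$$\delta_{\phi,y,t}(\xi)-\langle M_t(y)e,\xi\rangle\to0 \tag{4.2}$$

locally uniformly in $\xi$. Since $M_te$ has two distinct cluster values, $\phi$ is differentiable at $\nu$-almost no point of $S$.

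For $i=2$, estimate (4.1) with $g=Re$ shows that $f$ is Fréchet differentiable at $u$. So (4) fails.

For $i=1$, (4.2), dominated convergence and $M_t\rightharpoonup R$ show that $f$ is Gâteaux differentiable at $u$, with gradient $(Re)\circ u$. However, the uniformly bounded functions $h_t=((M_t-R)e)\circ u$ satisfy

$$\delta_{f,u,t}(h_t)-\langle(Re)\circ u,h_t\rangle=\|h_t\|^2+o(1)\to\frac12\int|Pe|^2\,d\nu>0.$$

So (2) fails. □

## 5. Second-Order Theory – Integral Functionals

In this section $\phi$ is convex and satisfies (1.2). Then $f$ is continuous, and $\partial f(u)$ consists of the $v\in L^2$ with $v(x)\in\partial\phi(u(x))$ almost everywhere. The first lemma is the known passage from the integrand to the functional (cf. [3, 9]). We include the short proof of the form we need.

LEMMA 5.1. *Let $v\in\partial f(u)$ and $t_n\downarrow0$. Suppose that, for almost every $x$, the functions $g_n(x,\cdot)=\Delta_{\phi,u(x),v(x),t_n}$ converge pointwise to $\frac12\langle D(x)\cdot,\cdot\rangle$, where $D(x)\in\mathbb S^d$. Then $\Delta_{f,u,v,t_n}$ Mosco converges to*

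$$q(h)=\frac12\int\langle Dh,h\rangle\,d\mu\in[0,\infty].$$

*Proof.* The $g_n(x,\cdot)$ are convex, nonnegative and zero at the origin, and their convergence is locally uniform. Fix $h$. Let $\Omega_k$ be the set of $x$ such that $g_n(x,\xi)\le k$ for all $n$ and all $\xi$ with $|\xi-h(x)|\le1$. These sets increase to almost all of $\Omega$.

Bounded convergence gives $\Delta_{t_n}(h1_{\Omega_k})\to q(h1_{\Omega_k})$, and the right side increases to $q(h)$. A diagonal choice gives $(\alpha)$.

Choose measurable subgradients $p_n(x)$ of $g_n(x,\cdot)$ at $h(x)$. They converge to $Dh$ almost everywhere and are bounded by $k$ on $\Omega_k$, so they converge in $L^2(\Omega_k)$. If $h_n\to h$ weakly, then

$$\Delta_{t_n}(h_n)\ge\int_{\Omega_k}\big(g_n(x,h)+\langle p_n,h_n-h\rangle\big)\,d\mu\to q(h1_{\Omega_k}).$$

The same holds along subsequences. Letting $k\to\infty$ gives $(\tilde\beta)$. □

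LEMMA 5.2. *Let $\phi\in\mathcal C(\lambda,\Lambda)$ have a moving Hessian with $\lambda\le M_t\le\Lambda$, $M_t\rightharpoonup R$ and $M_t^{-1}\rightharpoonup Q$. Then $f$ and $f^*$ are twice differentiable at $u$ and $\nabla f(u)$. Their Hessians are multiplication by $R\circ u$ and by $Q\circ u$.*

*Proof.* By (3.2) and dominated convergence,

$$\Delta_t(h)-\frac12\int\langle M_t(u)h,h\rangle\,d\mu\to0.$$

This proves the assertion about $f$.

Given $p\in L^2$, put $h_t=M_t(u)^{-1}p$ and $p_t=\nabla\Delta_t(h_t)$. Since $|h_t|\le|p|/\lambda$, we may use dominated convergence in (3.1) and (3.2). It yields $p_t\to p$ in $L^2$ and $\Delta_t(h_t)-\frac12\langle p,h_t\rangle\to0$. Hence

$$\Delta_t^*(p_t)=\langle p_t,h_t\rangle-\Delta_t(h_t)\to\frac12\int\langle Q(u)p,p\rangle\,d\mu.$$

The $\Delta_t^*$ are equi-Lipschitz on bounded sets, so $\Delta_t^*(p)$ has the same limit. □

THEOREM 5.3. *For $u\in L^2$ and the functionals (1.1), the following are equivalent:*

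(1) *The distribution of $u$ has no singular continuous part.*

(2) *For every convex $\phi$ satisfying (1.2), if $f$ is twice epi differentiable at $u$, then it is twice Mosco differentiable at $u$.*

(3) *For every convex $\phi$ satisfying (1.2), if $f$ is twice epi differentiable at $u$, then $\phi$ is twice differentiable at $u(x)$ for almost every $x$.*

(4) *Statement (3) holds with Mosco in place of epi.*

(5) *For every $\phi\in\mathcal C(\lambda,\Lambda)$ such that $f$ and $f^*$ are twice differentiable at $u$ and $\nabla f(u)$, the two Hessians are mutually inverse.*

*Moreover, if (1) fails, each of (2)–(5) fails for an integrand in $\mathcal C(\lambda,\Lambda)$ which is twice differentiable almost nowhere with respect to the singular continuous part of $\nu$.*

*Proof.* (1) ⇒ (3). Suppose $\Delta_t=\Delta_{f,u,v,t}$ epi converges to $q_A$. By Alexandrov's theorem [18, Theorem 13.51], $\phi$ is twice differentiable Lebesgue almost everywhere. It remains to consider an atom $y$ of $\nu$. Put $E=u^{-1}(y)$, and write $h_E$ for the mean of $h$ over $E$.

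Let $\bar v$ equal $v_E$ on $E$ and $v$ elsewhere. Since $\partial\phi(y)$ is closed and convex, $\bar v\in\partial f(u)$. Therefore $\Delta_t(h)\ge\langle\bar v-v,h\rangle/t$. Condition $(\alpha)$ at $h=\bar v-v$, together with the finiteness of $q_A$, forces $\bar v=v$.

With $g_t=\Delta_{\phi,y,v_E,t}$, we now have

$$\Delta_t(\xi1_E)=\mu(E)g_t(\xi),\qquad\Delta_t(h)\ge\mu(E)g_t(h_E),$$

the latter by Jensen's inequality. The first relation transfers $(\beta)$ to $g_t$, and the second then transfers $(\alpha)$. So $g_t$ epi converges to the quadratic form $q_A(\xi1_E)/\mu(E)$. For convex functions on $\mathbb R^d$, epi convergence to a finite limit is uniform on compact sets [18, Theorem 7.17]. Thus $\phi$ is twice differentiable at $y$.

The implication (3) ⇒ (4) is trivial. Next, (3) ⇒ (2) follows from Lemma 5.1, since the Mosco limit must equal the epi limit. Lemma 2.2 gives (2) ⇒ (5).

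Finally, suppose (1) fails, and take $\phi_1,\phi_2$ from Corollary 3.6. At a point $y$ where (3.2) holds, twice differentiability would force $M_t(y)$ to converge. Both integrands are therefore twice differentiable at $\nu$-almost no point of $S$.

By Lemma 5.2, $\phi_1$ violates (5) and (3). By Lemma 2.2 it also violates (2).

For $\phi_2$, Lemma 5.2 applies with $Q=R^{-1}$. It gives pointwise convergence of $\Delta_t$, and so $(\alpha)$. Every sequence $t_n\downarrow0$ has a subsequence along which $M_{t_n}\to R$ almost everywhere. Along it $(\tilde\beta)$ holds, by (3.2) and Lemma 5.1. Hence $(\tilde\beta)$ holds along every sequence, and $f$ is twice Mosco differentiable at $u$. Thus $\phi_2$ violates (4). □

*Remarks.* (1) Let $\mu$ be Lebesgue measure on a bounded domain. A scalar real analytic $u\in L^2$ satisfies condition (1), since it is constant or has nonzero gradient almost everywhere.

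(2) A nonconstant absolutely continuous curve $u:[0,1]\to\mathbb R^d$, $d\ge2$, never satisfies it. Its image is Lebesgue null. Its distribution is not purely atomic either, since $u'=0$ almost everywhere on each level set.

If the integrand may depend on $x$, there is an elementary counterexample, which can be translated to any point of $L^2[0,1]$. This is why we have worked with integrands independent of $x$.

EXAMPLE. On $\Omega=[0,1]$, let $f(w)=\int_0^1\phi(x,w(x))\,dx$, where $\phi(x,0)=0$ and

$$\phi(x,\xi)=\tfrac12\xi^2\big(2+\sin(x\ell(\xi))\big),\qquad\ell(\xi)=\tfrac1{10}\log(1+\log^2|\xi|).$$

Differentiation gives $\frac12\le\phi_{\xi\xi}\le\frac72$ for $\xi\ne0$, so $f\in\mathcal C(\frac12,\frac72)$. As $t\downarrow0$ we have $\ell(t)\to\infty$, and $\ell(t\xi)-\ell(t)\to0$ locally uniformly in $\xi\ne0$. Hence $\Delta_{f,0,t}(h)\to\|h\|^2$ for every $h$. But $h_t=(2+\sin(x\ell(t)))^{-1}$ converges weakly to the constant $1/\sqrt3$, and

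$$\Delta_{f,0,t}(h_t)\to\frac1{2\sqrt3}<\frac13.$$

So $(\tilde\beta)$ fails. Also, $\phi(x,\cdot)$ is twice differentiable at $0$ for no $x>0$.

This contradicts the implications (2) ⇒ (1) and (2) ⇒ (3) of [17, Corollary 5.2], while $\phi_2$ contradicts its implication (3) ⇒ (1). The implications starting from its statement (1) are unaffected.

Furthermore, norm convergence of $\nabla\Delta_t(h)$ for every $h$ would give $(\tilde\beta)$, by the subgradient inequality. So $\nabla f$ is not norm Gâteaux differentiable at $0$. Taking $g^*=f/4$, we see that statement (3) of [17, Proposition 4.1] does not imply its statement (4).

## 6. Second-Order Theory – Conjugate Hessians

We now measure how far $B$ can be from $A^{-1}$. By Lemma 2.2, this is the extent to which Mosco convergence can fail.

For an operator with $\lambda\le M\le\Lambda$ one has $M+\lambda\Lambda M^{-1}\le\lambda+\Lambda$, which implies the Kantorovich inequality (see [10]). Difference quotients need not be close to quadratic forms, so we require a nonlinear version.

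PROPOSITION 6.1. *Let $g\in\mathcal C(\lambda,\Lambda)$ be defined on a Hilbert space, with $g(0)=0$ and $\nabla g(0)=0$. Then, for all $h$,*

$$g(h)+g^*(\sqrt{\lambda\Lambda}\,h)\le\frac{\lambda+\Lambda}2\|h\|^2. \tag{6.1}$$

*Proof.* Put $\gamma=\sqrt{\lambda\Lambda}$, so that $\rho^2+\gamma^2=\kappa^2$. Write $g=\frac\kappa2\|\cdot\|^2+\rho\chi$, where $\|\nabla\chi(z)\|\le\|z\|$. By the definition of $g^*$, we must show that

$$2\rho\big(\chi(h)-\chi(w)\big)+2\gamma\langle h,w\rangle\le\kappa(\|h\|^2+\|w\|^2) \tag{6.2}$$

for every $w$. If $\langle h,w\rangle\le0$, this follows from $|\chi(z)|\le\frac12\|z\|^2$.

Otherwise, embed the span of $h,w$ isometrically in $\mathbb C$, with their bisector on the positive real axis. Then $h^2$ and $w^2$ lie in the open right half-plane. The path

$$z(\tau)=\sqrt{(1-\tau)w^2+\tau h^2},\qquad0\le\tau\le1,$$

joins $w$ to $h$ within their span and satisfies $2|z||z'|=|h^2-w^2|$. Integrating $\nabla\chi$ along it gives

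$$2\big(\chi(h)-\chi(w)\big)\le\|h-w\|\,\|h+w\|.$$

Since

$$\|h-w\|^2\|h+w\|^2+4\langle h,w\rangle^2=(\|h\|^2+\|w\|^2)^2,$$

(6.2) follows from the Cauchy–Schwarz inequality in $\mathbb R^2$. □

THEOREM 6.2. *Let $A,B$ be bounded symmetric operators on an infinite-dimensional separable real Hilbert space $H$. The following are equivalent:*

(1) *There are $f\in\mathcal C(\lambda,\Lambda)$ and $u\in H$ such that $f$ and $f^*$ are twice differentiable at $u$ and $\nabla f(u)$, with Hessians $A$ and $B$.*

(2) *$\lambda\le A\le\Lambda$ and $A^{-1}\le B\le(\lambda+\Lambda-A)/(\lambda\Lambda)$.*

*Moreover, (1) implies (2) in every real Hilbert space.*

*Proof.* Assume (1). Apply (6.1) to $g=\Delta_t$ and let $t\downarrow0$. This gives $A+\lambda\Lambda B\le\lambda+\Lambda$, and Lemma 2.2 supplies the rest of (2).

Now assume (2). We proceed in three steps.

(a) We represent $A$ and $B$ as compressions of an operator and of its inverse. Since $A\ge B^{-1}$, we may put

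$$X=\rho^{-1}(B^{-1}-\kappa),\qquad Y=(A-B^{-1})^{1/2}B^{-1/2}.$$

The upper bound in (2) gives

$$B^{1/2}(\rho^2X^2+Y^*Y)B^{1/2}=A-2\kappa+\kappa^2B\le\rho^2B.$$

Hence $\|X\|\le1$, and $Y=\rho WZ$ with $Z=(I-X^2)^{1/2}$ and a contraction $W$. Following Krein's extension of symmetric contractions [11], define on $H\oplus H$

$$M=\kappa+\rho
\begin{pmatrix}I&0\\0&W\end{pmatrix}
\begin{pmatrix}X&Z\\Z&-X\end{pmatrix}
\begin{pmatrix}I&0\\0&W^*\end{pmatrix}.$$

The middle factor is a symmetric involution, so $\lambda\le M\le\Lambda$. Also $M(h,0)=(B^{-1}h,Yh)$. For $Jh=M^{1/2}(B^{1/2}h,0)$ we obtain

$$J^*J=I,\qquad J^*M^{-1}J=B,\qquad J^*MJ=B^{1/2}(B^{-2}+Y^*Y)B^{1/2}=A.$$

(b) Let $H_n$, $n\ge0$, be the span of the first $n$ vectors of an orthonormal basis. Choose surjective linear isometries $V_n:H\to H\oplus H$ which agree with $J$ on $H_n$. The orthogonal group of the infinite-dimensional space $H_n^\perp$ is path connected in norm [12]. We can therefore join $V_n$ to $V_{n+1}$ by a norm continuous path of surjective isometries $V_s$ which agree with $J$ on $H_n$.

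Then $V_s\to J$ strongly. The operators $N(s)=V_s^*MV_s$ lie between $\lambda$ and $\Lambda$, and

$$N(s)\to A,\qquad N(s)^{-1}\to B\qquad(s\to\infty) \tag{6.3}$$

in the weak operator topology.

Shrink $N(s)$ towards $\kappa$ and smooth it, by amounts tending to zero in norm. This preserves (6.3) and makes $N$ smooth, with $\|N(s)-\kappa\|<\rho$ for each $s$. Next reparametrize, traversing each interval $[n,n+1]$ by a smooth step function stretched over a sufficiently long interval. Extended by a constant to the left, the resulting smooth path on $\mathbb R$ satisfies (6.3), $\|N'(s)\|\to0$, and

$$3(\|N'\|+\|N''\|)\le\rho-\|N-\kappa\|. \tag{6.4}$$

(c) Define $f(0)=0$ and

$$f(z)=\tfrac12\langle N(-\log\|z\|)z,z\rangle\qquad(z\ne0).$$

This function is of class $C^1$, with $\nabla f(0)=0$. For $z\ne0$ and $s=-\log\|z\|$, differentiation gives

$$\|\nabla^2f(z)-N(s)\|\le\tfrac52\|N'(s)\|+\tfrac12\|N''(s)\|.$$

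By (6.4), $f\in\mathcal C(\lambda,\Lambda)$.

Since $N$ is bounded and $N'\to0$, we have $\Delta_{f,0,t}-q_{N(-\log t)}\to0$ uniformly on bounded sets. The suprema defining the conjugates of these two functions at $p$ are attained in the ball of radius $\|p\|/\lambda$. Hence also

$$\Delta_{f^*,0,t}(p)-q_{N(-\log t)^{-1}}(p)\to0.$$

Now (6.3) gives (1), with $u=0$. □

We finally return to (1.1). For scalar integrands, the whole range (1.3) is available on the singular continuous part of the distribution of any given $u$.

THEOREM 6.3. *Let $d=1$ and $\nu(S)>0$. Suppose $\phi\in\mathcal C(\lambda,\Lambda)$, and that $f$ and $f^*$ are twice differentiable at $u$ and $\nabla f(u)$. Then their Hessians are multiplication by $a\circ u$ and $b\circ u$, for Borel functions $a,b$ satisfying*

$$\lambda\le a\le\Lambda,\qquad\frac1a\le b\le\frac{\lambda+\Lambda-a}{\lambda\Lambda} \tag{6.5}$$

*$\nu$-almost everywhere. Conversely, every pair of Borel functions on $S$ satisfying (6.5) is the restriction to $S$ of a pair obtained in this way.*

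*Proof.* Let $a$ be a weak star limit in $L^\infty(\nu)$ of the functions $y\mapsto2\Delta_{\phi,y,t_n}(1)$, for some sequence $t_n\downarrow0$. Then

$$2q_A(1_E)=\int_Ea(u)\,d\mu\qquad(E\in\mathcal A).$$

Like $\Delta_t$, the form $q_A$ is additive on functions with disjoint supports. By homogeneity and the density of simple functions, $A$ is multiplication by $a\circ u$. The same argument applies to $B$, because

$$\Delta_t^*(p)=\int(\Delta_{\phi,u(x),t})^*(p(x))\,\mu(dx).$$

Theorem 6.2 now gives (6.5).

For the converse, choose a Borel function $w:S\to[0,1]$ with

$$b=\frac{1-w}a+w\,\frac{\lambda+\Lambda-a}{\lambda\Lambda},$$

and put $p_1=w(\Lambda-a)/(\Lambda-\lambda)$ and $p_2=p_1+1-w$. A variable taking the values $\lambda,a,\Lambda$ with probabilities $p_1$, $p_2-p_1$, $1-p_2$ has mean $a$, and its reciprocal has mean $b$.

Let $\omega(r)=\operatorname{dist}(r,2\pi\mathbb Z)/\pi$ and $c_s(z)=\min(1,\max(0,sz))$. Set

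$$\theta_s=\lambda+(a-\lambda)\,c_s(\omega(sT)-p_1)+(\Lambda-a)\,c_s(\omega(sT)-p_2)$$

on $S$, and $\theta_s=\lambda$ elsewhere. This family takes values in $[\lambda,\Lambda]$ and is continuous in the supremum norm.

For $s\ge n$ we have $c_n(z)\le c_s(z)\le c_n(z+1/n)$. Apply Lemma 3.5 to the resulting upper and lower bounds for $\theta_s$ and $1/\theta_s$, and let $n\to\infty$. Since $\omega$ is uniformly distributed on $[0,1]$ over a period, we obtain

$$1_S\theta_s\rightharpoonup1_Sa,\qquad1_S/\theta_s\rightharpoonup1_Sb. \tag{6.6}$$

It remains to realize $\theta_s$ as a moving Hessian, this time without the accumulated error in (3.8). Let $S'$ be the union of $S$ and the atoms of $\nu$. Choose $0=r_0<r_1<\dots\to\infty$ and $\eta_j\to0$ with $\|\theta_{r_j}-\theta_{r_{j-1}}\|_\infty\le\eta_j$. Enlarging the $\eta_j$, we may assume $\sum\eta_j=\infty$.

By the theorems of Lusin and Tietze, there are compact sets $K_j\subset S'$ with $\nu(S'\setminus K_j)\le2^{-j}$, and continuous functions $\tau_j:\mathbb R\to[\lambda,\Lambda]$ equal to $\theta_{r_j}$ on $K_j$. Starting from $\Psi_0(y)=\lambda y^2/2$, define

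$$\Psi_j''=\Psi_{j-1}''+\zeta_j\,[\tau_j-\Psi_{j-1}'']_{2\eta_j},\qquad\Psi_j(0)=\Psi_j'(0)=0.$$

Here $[\,\cdot\,]_\eta$ denotes truncation to $[-\eta,\eta]$, and $\zeta_j\in C_c(\mathbb R)$ satisfies $0\le\zeta_j\le1$ and $\zeta_j=1$ on $K_j$. As $K_j$ is Lebesgue null, we can make $\int\zeta_j\,dy$ small enough for (3.3). All $\Psi_j''$ take values in $[\lambda,\Lambda]$, so Lemma 3.2 gives a function $\phi\in\mathcal C(\lambda,\Lambda)$.

Almost every $y\in S'$ belongs to $K_j$ for all large $j$. For those $j$, the errors $\varepsilon_j=|\Psi_j''(y)-\theta_{r_j}(y)|$ satisfy

$$\varepsilon_j\le\max(0,\varepsilon_{j-1}-\eta_j),$$

and so they eventually vanish. Off $S'$ the measure $\nu$ is absolutely continuous, so $\phi''$ exists $\nu$-almost everywhere there.

A moving Hessian of $\phi$ is therefore given, for $t_{j+1}<t\le t_j$, by $M_t=\theta_{r_j}$ on $S'$ and $M_t=\phi''$ off $S'$. The conclusion follows from (6.6) and Lemma 5.2. □

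In particular, the product $ab$, which the inversion formula would make equal to $1$, can equal the Kantorovich constant $(\lambda+\Lambda)^2/(4\lambda\Lambda)$ on all of $S$.

For $d\ge2$, Theorem 5.3 decides at which points the inversion formula can fail, and (1.3) bounds the failure. We have not determined the exact set of pairs which the functionals (1.1) produce at a given $u$ in that case.

## References

1. Alberti, G., Bate, D., and Marchese, A.: On the closability of differential operators, preprint, 2023.
2. Alberti, G. and Marchese, A.: On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, *Geom. Funct. Anal.* **26** (2016), 1–66.
3. Borwein, J. M. and Noll, D.: Second order differentiability of convex functions in Banach spaces, *Trans. Amer. Math. Soc.* **342** (1994), 43–81.
4. Clason, C. and Valkonen, T.: Stability of saddle points via explicit coderivatives of pointwise subdifferentials, arXiv:1509.06582.
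5. Crouzeix, J.-P.: A relationship between the second derivatives of a convex function and of its conjugate, *Math. Programming* **13** (1977), 364–365.
6. Dal Maso, G.: *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.
7. De Philippis, G. and Rindler, F.: On the structure of $\mathcal A$-free measures and applications, *Ann. of Math.* **184** (2016), 1017–1039.
8. Di Marino, S., Lučić, D., and Pasqualetto, E.: A short proof of the infinitesimal Hilbertianity of the weighted Euclidean space, arXiv:2005.02924.
9. Do, C. N.: Generalized second-order derivatives of convex functions in reflexive Banach spaces, *Trans. Amer. Math. Soc.* **334** (1992), 281–301.
10. Greub, W. and Rheinboldt, W.: On a generalization of an inequality of L. V. Kantorovich, *Proc. Amer. Math. Soc.* **10** (1959), 407–415.
11. Krein, M. G.: The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I, *Mat. Sbornik* **20** (1947), 431–495.
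12. Kuiper, N. H.: The homotopy type of the unitary group of Hilbert space, *Topology* **3** (1965), 19–30.
13. Levy, A. B.: Second-order epi-derivatives of integral functionals, *Set-Valued Anal.* **1** (1993), 379–392.
14. Loewen, P. D. and Zheng, H.: Epi-derivatives of integral functionals with applications, *Trans. Amer. Math. Soc.* **347** (1995), 443–459.
15. Marchese, A. and Schioppa, A.: Lipschitz functions with prescribed blowups at many points, arXiv:1612.05280.
16. Mosco, U.: On the continuity of the Young–Fenchel transform, *J. Math. Anal. Appl.* **35** (1971), 518–535.
17. Noll, D.: Graphical methods in first and second-order differentiability theory of integral functionals, *Set-Valued Anal.* **2** (1994), 241–258.
18. Rockafellar, R. T. and Wets, R. J.-B.: *Variational Analysis*, Springer, Berlin, 1998.
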